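# Low-Order Functional ANOVA Fits without Extrapolation: Dimension-Free Grids for Two Classes of Dependent Inputs, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a black box are needed to find its best approximation by a sum of functions of $k$ variables, when the inputs are dependent and have a known distribution. For two classes of distributions, the approximation can be evaluated at a random input, to any given mean square accuracy, from a number of evaluations that does not depend on the dimension. The function need only be square integrable, and every evaluation point has exactly the input distribution. The first class consists of Markov random fields with bounded degree, minorized conditional distributions and an Efron–Stein inequality, which may have large empty regions. The second consists of Gaussian copulas with bounded condition number.

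Some restriction on dependence is necessary. For uniform distributions in which each variable forms an "L" shape with at most $\Delta$ others, the worst-case cost of estimating the lack of fit of a bounded function is independent of the dimension when $\Delta\le5$. When $\Delta\ge6$ it grows at least as a power of the dimension, for every method.

**Keywords:** extrapolation, functional ANOVA, grid estimates, knockoffs, phase transition

## 1 Introduction

This paper concerns a question raised at the start of Hooker (2007): whether a high dimensional prediction function is close to a sum of terms that each involve few variables. Let $X=(X_1,\dots,X_d)$ have a known distribution $P$, and let $\|\cdot\|$ denote the $L^2$ norm. Write $\mathcal H_k$ for the closure in $L^2(P)$ of the sums $\sum_{|u|\le k}g_u(x_u)$ with square integrable terms, and $\Pi_k$ for the orthogonal projection onto $\mathcal H_k$. Given a black box $F$, we want

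$$\Pi_kF\qquad\text{and}\qquad \rho_k(F)=\|F-\Pi_kF\|.$$

For $k=2$, these are the best account of $F$ that bivariate plots can give and the size of what the plots leave out.

### 1.1 Grids and empty regions

With independent inputs, interactions are measured by exchanging coordinates between sample points and taking differences over the resulting grid. Now let $(X_1,X_2)$ be uniform on the unit square with its upper right quarter removed, as in Hooker's example. Combining the first coordinate of one sample point with the second coordinate of another lands in the empty quarter with probability $1/9$.

With $d/2$ independent pairs of this kind, exchanging a uniformly random subset of coordinates gives a point of the support with probability only $(17/18)^{d/2}$. Weighting the grid by the density then discards almost all of it.

Hooker avoids this by studying one set of variables at a time and treating all the others as a single variable. The resulting fits contain nuisance terms of dimension $d-1$, and do not give $\Pi_kF$. One could instead fit all low-order terms by regression, but there are about $d^k$ of them and each needs smoothness assumptions.

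### 1.2 What is required of a diagnostic

Hooker asks that a diagnostic be comprehensible, optimal, exact on additive functions and faithful to the input distribution. With $\Pi_kF$ as the target, we seek a randomized rule $\hat F$ with the following properties.

**Optimality.** $E(\hat F(X)-\Pi_kF(X))^2\le\varepsilon^2\rho_k(F)^2$ for every $F\in L^2(P)$.

**Additivity.** If $F\in\mathcal H_k$, then $\hat F(X)=F(X)$ almost surely.

**Faithfulness.** Each point at which $F$ is evaluated has distribution $P$.

**Feasibility.** One value of $\hat F$ uses at most $C\varepsilon^{-C}$ evaluations, with $C$ independent of $d$.

We construct such a rule for every $k$ in two settings. One is the class of *sparse mixing fields* of Definition 4.1, which have bounded degree, minorized conditionals and an Efron–Stein inequality. The other is the class of Gaussian copulas with bounded condition number. The constant $C$ depends on $k$ and on the parameters of the class.

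The main step is to build a random grid of $2^{k+1}$ points, each with distribution $P$, whose highest-order interaction $RF$ satisfies

$$\gamma\,\rho_k(F)^2\le E(RF)^2\le\rho_k(F)^2\qquad\text{for all }F\in L^2(P),\tag{1}$$

with $\gamma>0$ independent of $d$. For the L-shaped distributions we then find the exact threshold beyond which no method has dimension-free cost.

### 1.3 Relation to earlier work

The projection $\Pi_kF$ is the target studied by Stone (1994) and Huang (1998). Existence and uniqueness of the full generalized decomposition are treated by Chastaing et al. (2012) and Il Idrissi et al. (2025), and are not needed here. Computational methods include those of Lengerich et al. (2020) and Bénard (2025) for trees, and the explicit bases of Ferrere et al. (2026a, 2026b). These work with lists of components or coefficients that grow with $d$. The local effects of Apley and Zhu (2020) avoid extrapolation but are not least squares projections. From independent observations alone, even the quality of the best linear fit takes order $\sqrt d$ points to estimate (Kong and Valiant 2018).

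For independent inputs, (1) follows from the standard functional ANOVA. Related differences appear in Liu and Owen (2006), and in the tests on product domains of Dinur and Golubev (2019) and Amireddy et al. (2023). Its classical ancestor is the theorem of Whitney (1957). We know of no earlier dimension-free version, or dimension-free evaluation of $\Pi_kF$, for the dependent classes considered here.

Our grids are built from the knockoffs of Candès et al. (2018). Knockoffs have been discussed for variable importance by Hooker et al. (2021) and used to select interactions by Chen et al. (2024). Hooker (2007, Sections 6 and 7) suggests using many small grids and drawing them from a mixture of product measures. Our results give that suggestion a quantitative form. Such mixtures are also used for polynomial approximation by Chandrasekaran et al. (2026). Applying a Poincaré inequality to a smoothed derivative is an idea we take from Johnson and Barron (2004). Iterated difference inequalities for dependent variables appear in Götze et al. (2019).

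### 1.4 Structure of the paper

Section 2 defines the grids, and Section 3 derives the four properties from (1). We prove (1) for sparse mixing fields in Section 4 and for Gaussian copulas in Section 5. Section 6 extracts individual effects for plotting. Section 7 establishes the threshold.

## 2 Grids from knockoffs

For a pair of points $(x,y)$, let $\tau_i$ exchange $x_i$ and $y_i$, and put $\tau_S=\prod_{i\in S}\tau_i$.

**Definition 2.1.** *A random vector $Y$ is a* knockoff *of $X$ if every $\tau_i$ preserves the law of $(X,Y)$.*

The operators $M_i=(I+\tau_i)/2$ are then commuting orthogonal projections on the square integrable functions of $(X,Y)$. Regard $F(X)$ as such a function, and set

$$e_v(F)=\Big\|\prod_{i\in v}(I-M_i)\prod_{i\notin v}M_i\,F\Big\|^2,\qquad Q_k(F)=\sum_{|v|>k}e_v(F).$$

We have $\sum_ve_v(F)=\|F\|^2$. A function of $x_u$ has $e_v=0$ unless $v\subseteq u$. Hence

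$$Q_k(F-p)=Q_k(F)\ \text{ for }p\in\mathcal H_k,\qquad Q_k(F)\le\rho_k(F)^2.\tag{2}$$

To obtain a small grid, assign the coordinates independently and uniformly to classes $C_0,C_1,\dots,C_{k+1}$. For $\sigma\in\{0,1\}^{k+1}$, let $X^\sigma$ agree with $Y$ on the classes $C_l$ with $l\ge1$ and $\sigma_l=1$, and with $X$ elsewhere. Then $X^0=X$, and each $X^\sigma$ has law $P$. With $b=2^{k+1}$, define

$$RF=\frac1b\sum_\sigma(-1)^{|\sigma|}F(X^\sigma).$$

**Lemma 2.1.** *For $F,G\in L^2(P)$,*

$$(k+2)^{-(k+1)}Q_k(F)\le E(RF)^2\le Q_k(F),\qquad E[G(X)\,RF]=E[RG\,RF].$$

*Proof.* Given the classes, $R=\prod_{l=1}^{k+1}(I-\tau_{C_l})/2$ is an orthogonal projection. This gives the last identity.

The projection retains the component indexed by $v$ if all of $|v\cap C_1|,\dots,|v\cap C_{k+1}|$ are odd, and removes it otherwise. Retention is impossible when $|v|\le k$. When $|v|>k$, fix $k+1$ elements of $v$ and condition on the classes of the others. Placing the $l$th fixed element in either $C_l$ or $C_0$, as needed, makes every count odd. That assignment has probability $(k+2)^{-(k+1)}$. □

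The upper bound in (1) therefore holds for every knockoff. The lower bound amounts to bounding $\rho_k^2$ by a multiple of $Q_k$.

## 3 Projection by repeated grid fits

If we fit the ordinary ANOVA model without its top interaction to the grid, the fitted value at $X$ is

$$F(X)-RF=\sum_\sigma c_\sigma F(X^\sigma),\qquad c_\sigma=1_{\{\sigma=0\}}-(-1)^{|\sigma|}/b.$$

We iterate this fit. Put $\hat F_0=F$. To evaluate $\hat F_{m+1}(x)$, draw a grid conditionally on $X=x$ and return

$$\hat F_{m+1}(x)=\sum_\sigma c_\sigma\hat F_m(X^\sigma),\tag{3}$$

using fresh independent randomness in each of the $b$ calls.

**Theorem 3.1.** *Suppose that (1) holds, with $\gamma$ reduced if necessary so that $\gamma\le1/b$. Then*

$$E\big(\hat F_m(X)-\Pi_kF(X)\big)^2\le(1-\gamma)^m\rho_k(F)^2.$$

*The value $\hat F_m(X)$ uses $b^m$ evaluations of $F$, each at a point with law $P$. For $0<\varepsilon<1$, the four properties of Section 1.2 thus hold with at most $b\,\varepsilon^{-2(k+1)/\gamma}$ evaluations.*

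*Proof.* The statement about the evaluation points follows by induction. Let $G_m(x)=E\hat F_m(x)-\Pi_kF(x)$ and $v_m=E\operatorname{Var}(\hat F_m(X)\mid X)$, so that the mean squared error is $\|G_m\|^2+v_m$.

Since $R$ vanishes on $\mathcal H_k$, we have $G_{m+1}=G_m-E[RG_m\mid X]$. By Lemma 2.1 the subtracted term is orthogonal to $\mathcal H_k$. So is $G_0$, and hence $\rho_k(G_m)=\|G_m\|$ for every $m$.

Given the grid, the error in (3) has mean $G_m(X)-RG_m$, and the $b$ calls are independent. Also $\sum_\sigma c_\sigma^2=1-1/b$. By Lemma 2.1 and (1), the mean squared error at step $m+1$ is

$$\|G_m\|^2-E(RG_m)^2+(1-1/b)v_m\le(1-\gamma)(\|G_m\|^2+v_m).$$

Finally, take $m=\lceil2\gamma^{-1}\log(1/\varepsilon)\rceil$. □

**Corollary 3.1.** *If (1) holds and $|F|\le1$, then $\rho_k(F)^2$ can be estimated with mean absolute error at most $\varepsilon$ from $C\varepsilon^{-C}$ evaluations at points with law $P$, where $C=C(k,\gamma)$.*

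*Proof.* With $\hat F$ as above, $F(X)(F(X)-\hat F(X))$ has mean within $\varepsilon$ of $\rho_k(F)^2$ and second moment at most $4$. An average of $\lceil4/\varepsilon^2\rceil$ independent copies has mean absolute error at most $2\varepsilon$. Now halve $\varepsilon$. □

## 4 Sparse mixing fields

Let $P$ have a density with respect to a product of $\sigma$-finite measures, so that variables may be continuous or categorical.

**Definition 4.1.** *$P$ is a* sparse mixing field *with parameters $(\Delta,\delta,\kappa)$ if the following hold.*

*(M1) Its density is a product of nonnegative functions on the cliques of a graph on $\{1,\dots,d\}$ with degrees at most $\Delta$.*

*(M2) There are probability measures $\alpha_i$ such that $P(X_i\in\cdot\mid X_{-i})\ge\delta\alpha_i$ almost surely, where $\delta>0$.*

*(M3) $\operatorname{Var}G\le\kappa\sum_iE\operatorname{Var}(G\mid X_{-i})$ for all $G\in L^2(P)$.*

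Condition (M2) says that each variable has some values that remain available whatever the others are doing. For the L shape, these are the values below $1/2$. Condition (M3) says that the Gibbs sampler has spectral gap at least $1/(\kappa d)$. For independent inputs it holds with $\kappa=1$ (Efron and Stein 1981). The support may occupy an exponentially small fraction of the cube.

In this section, $C$ denotes constants depending only on $k,\Delta,\delta,\kappa$.

Let $A_i$ integrate out $x_i$ against $\alpha_i$, and let $D_i=I-A_i$. Write $A_u$ and $D_u$ for products over $i\in u$. These commuting idempotents are the usual tools for decomposing multivariate functions (Kuo et al. 2010). Repeated use of (M2) gives

$$P_{-S}\otimes\alpha_S\le\delta^{-|S|}P,\qquad \alpha_S=\textstyle\bigotimes_{i\in S}\alpha_i,\tag{4}$$

where $P_{-S}$ is the law of $X_{-S}$. By Jensen's inequality, $A_i$ has norm at most $\delta^{-1/2}$ on $L^2(P)$.

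### 4.1 A local knockoff

Put $L=k+1$. Mark each vertex independently with probability $1/2$. Call a connected component of the marked set a *block* if it has at most $L$ vertices. Outside the blocks, set $Y_i=X_i$.

For a block $B$, let $\mu$ be the conditional law of $X_B$ given the other variables, which depends only on the neighbors of $B$. On pairs $(x_B,y_B)$ consider the measure

$$\nu=\eta\sum_{S\subseteq B}\tau_S(\mu\otimes\alpha_B),\qquad\eta=(1+1/\delta)^{-L}.$$

By (4), its first marginal $\nu_1=\eta\sum_S\mu_{B\setminus S}\otimes\alpha_S$ is at most $\mu$. Add to $\nu$ the measure $\mu-\nu_1$ placed on the diagonal $y_B=x_B$. The result is a probability measure that has first marginal $\mu$, is invariant under every swap, and dominates $\eta\,\mu\otimes\alpha_B$. Draw $Y_B$ from it conditionally on $X_B$, independently for different blocks.

Distinct blocks are not adjacent. Given the marks and the variables outside the blocks, the pairs $(X_B,Y_B)$ are therefore independent, and so $Y$ is a knockoff. The construction combines conditioning on a separating set, as in Bates et al. (2021), with splitting, as in Nummelin (1978).

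We may write $Y=Y(X,\xi)$, where the $\xi_i$ are independent of each other and of $X$. Each $\xi_i$ holds a mark and a uniform variable, and a block uses the uniform variable of its least vertex. The property we need is that

$$Y_i\text{ depends only on those }(X_j,\xi_j)\text{ with }\operatorname{dist}(i,j)\le L.\tag{5}$$

### 4.2 Conditioning on a few variables

Let $H$ be a square integrable function of $(X,\xi)$. Obtain $H^j$ by redrawing $X_j$ from its conditional law given $X_{-j}$, and $\tilde H^j$ by redrawing $\xi_j$. The operators $A_i$ and $D_i$ act on $H$ with $\xi$ held fixed.

**Lemma 4.1.** *If $|u|\le k$, then*

$$E\operatorname{Var}(H\mid X_u)\le C\sum_{j\notin u}\|H-H^j\|^2+\sum_j\|H-\tilde H^j\|^2.$$

*Proof.* Let $\bar H=E[H\mid X]$. The Efron–Stein inequality bounds $\|H-\bar H\|^2$ by the second sum. Since $D_j$ is bounded and annihilates $E[H\mid X_{-j},\xi]$, we have $\|D_j\bar H\|\le\|D_jH\|\le C\|H-H^j\|$. It remains to show that

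$$E\operatorname{Var}(\bar H\mid X_u)\le C\sum_{j\notin u}\|D_j\bar H\|^2.\tag{6}$$

Let $S$ be the set of neighbors of $u$ outside $u$, and $T$ the set of remaining vertices. Write $t=x_u$, $y=x_S$, $s=x_T$ and $c=\delta^{|S|}$. Use $p$ for marginal densities and $\alpha$ for the density of $\alpha_S$. By (4) and (M1),

$$p(t,y,s)\ge c\,\alpha(y)p(t,s),\qquad p(t,y,s)\,p(y)=p(t,y)\,p(y,s).$$

Since $p(y)\ge c\alpha(y)$, these give $c^2\alpha(y)^2p(t,s)\le p(t,y)p(y,s)$. Take square roots, integrate over $y$ and apply the Cauchy–Schwarz inequality to get $c^2p(t,s)\le p(t)p(s)$. In the other direction,

$$p(t,s)=\int\frac{p(t,y)p(y,s)}{p(y)}\,dy\ge c^2p(t)p(s)\int\frac{\alpha(y)^2}{p(y)}\,dy\ge c^2p(t)p(s).$$

Thus the law of $(X_u,X_T)$ is within a factor $c^{\pm2}$ of $P_u\otimes P_T$.

The function $J=A_S\bar H$ depends only on $(t,s)$. Apply (M3) to $x\mapsto J(t,x_T)$ for each fixed $t$, bounding the $j$th conditional variance by the mean square of $D_jJ$. Integrate over $t\sim P_u$ and use the comparison on both sides. This gives

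$$E\operatorname{Var}(J\mid X_u)\le C\sum_{j\in T}\|D_jJ\|^2\le C\sum_{j\in T}\|D_j\bar H\|^2.$$

Telescoping gives $\|\bar H-J\|\le C\sum_{j\in S}\|D_j\bar H\|$, and (6) follows. □

### 4.3 Removing one order at a time

For $G\in L^2(P)$ and a set $W$, let $[G]_W=\prod_{i\notin W}M_i\,G$. This averages $G$ over all swaps outside $W$, so it is a function of $X$ and $Y_{-W}$. Its norm increases with $W$. Since $A_iG$ does not involve coordinate $i$,

$$(I-M_i)[G]_W=(I-M_i)[D_iG]_W.\tag{7}$$

Let $\bar u$ be the set of vertices within distance $2L$ of $u$, and define

$$a_j(F)=\sum_{|u|=j}\big\|[D_uF]_{\bar u}\big\|^2.$$

By (7), $e_u(F)\le\|[D_uF]_u\|^2\le\|[D_uF]_{\bar u}\|^2$. Therefore

$$\|F\|^2\le\sum_{j\le k}a_j(F)+Q_k(F).\tag{8}$$

**Lemma 4.2.** *Let $|u|\le k$ and $G\in L^2(P)$. There is a square integrable $h(x_u)$ such that*

$$\big\|[D_u(G-h)]_{\bar u}\big\|^2\le C\sum_{l\notin u}\big\|[D_lG]_{\overline{u\cup\{l\}}}\big\|^2.$$

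*Proof.* Put $H=[G]_{\bar u}$ and $h=E[H\mid X_u]$. By (5), $Y_{-\bar u}$ does not depend on $X_u$. Hence $[D_u(G-h)]_{\bar u}=D_u(H-h)$, whose squared norm is at most $C\,E\operatorname{Var}(H\mid X_u)$. We now bound the terms of Lemma 4.1.

Fix $j$, let $B_j$ be the ball of radius $L$ about $j$, and put $V=\bar u\cup B_j$. Redrawing $\xi_j$ or $X_j$ preserves the law of $(X,\xi)$ and leaves $Y_{-V}$ unchanged. So redrawing $\xi_j$ does not change $[G]_V$, and redrawing $X_j$ does not change $[A_jG]_V$. It follows that

$$\|H-\tilde H^j\|\le2\|[G]_V-H\|,\qquad\|H-H^j\|\le2\|[G]_V-H\|+2\|[D_jG]_V\|.$$

The $M_l$ are commuting orthogonal projections, so by (7),

$$\|[G]_V-H\|^2\le\sum_{l\in V\setminus\bar u}\|(I-M_l)[G]_V\|^2\le\sum_{l\in V\setminus\bar u}\|[D_lG]_V\|^2.$$

Lemma 4.1 uses $H^j$ only for $j\notin u$. Every term that arises therefore has the form $\|[D_lG]_V\|^2$ with $l\in B_j\setminus u$. For such $l$ we have $V\subseteq\overline{u\cup\{l\}}$, and each $l$ lies in at most $C$ of the balls $B_j$. Summing over $j$ proves the claim. □

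**Lemma 4.3.** $a_{k+1}(F)\le C\,Q_k(F)$.

*Proof.* Fix $u$ with $|u|=k+1$, and let $Z=\prod_{i\in u}(I-M_i)[F]_{\bar u}$. This is a function of $(X,Y_u,Y_{-\bar u})$, and

$$\|Z\|^2=\sum_{u\subseteq v\subseteq\bar u}e_v(F),\qquad\int Z\,\alpha_u(dy_u)=2^{-(k+1)}[D_uF]_{\bar u}.$$

Condition on $X$ and on all $\xi_j$ with $\operatorname{dist}(j,u)>1$. By (5), this fixes $Y_{-\bar u}$. With conditional probability at least $2^{-L(\Delta+1)}$, all of $u$ is marked and none of its outside neighbors is. The components of $u$ are then blocks, and the conditional law of $Y_u$ dominates $\eta^L\alpha_u$. Jensen's inequality now gives $\|[D_uF]_{\bar u}\|^2\le C\|Z\|^2$.

Sum over $u$. Any $v$ that appears has $k<|v|\le C$, so it appears for at most $2^C$ sets $u$. □

**Theorem 4.1.** *For every $k\ge0$ and every sparse mixing field, the knockoff of Section 4.1 satisfies (1) with $\gamma>0$ depending only on $k,\Delta,\delta,\kappa$.*

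*Proof.* Fix $j\le k$. For each $u$ of size $j$, apply Lemma 4.2 to $G=D_uF$ to obtain $h_u$. Put $p_j=\sum_{|u|=j}D_uh_u\in\mathcal H_k$.

The operator $D_v$ annihilates functions of $x_u$ unless $v\subseteq u$. Hence $D_u(F-p_j)=D_u(D_uF-h_u)$ when $|u|=j$, while $D_v(F-p_j)=D_vF$ when $|v|>j$. Consequently

$$a_j(F-p_j)\le Ca_{j+1}(F),\qquad a_i(F-p_j)=a_i(F)\quad(i>j).$$

Perform this step for $j=k,k-1,\dots,0$, each time on the current remainder. We obtain $p\in\mathcal H_k$ with $\sum_{j\le k}a_j(F-p)\le Ca_{k+1}(F)$. By (8), (2) and Lemma 4.3,

$$\rho_k(F)^2\le\|F-p\|^2\le C\,Q_k(F).$$

Lemma 2.1 completes the proof. □

## 5 Gaussian copulas

In a Gaussian model every variable may interact with every other, and (M2) generally fails. Nevertheless, orders can again be removed one at a time.

Inequality (1) is unaffected by strictly increasing transformations of the coordinates. For a Gaussian copula with continuous marginals whose correlation matrix has condition number $K$, we may therefore assume that $X\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq KI$. Take independent standard normal vectors $\zeta,G,G'$ and set

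$$B=(\Sigma-I)^{1/2},\qquad Z=B\zeta,\qquad X=Z+G,\qquad Y=Z+G'.$$

This is one of the Gaussian knockoffs of Candès et al. (2018).

Expand $F(Z+G)=\sum_\beta F_\beta(Z)h_\beta(G)$ in orthonormal Hermite polynomials, and put $s_v(F)=\sum_{\operatorname{supp}\beta=v}EF_\beta(Z)^2$. These are the mean squares of the standard ANOVA terms given $Z$, and they sum to $\|F\|^2$.

For $n\ge1$, the functions $(h_n(G_i)\pm h_n(G_i'))/2$ are mutually orthogonal, with mean zero and squared norm $1/2$. Hence $e_v=\sum_{t\supseteq v}2^{-|t|}s_t$, and

$$Q_k(F)\ge2^{-(k+1)}\sum_{|t|>k}s_t(F).\tag{9}$$

Below, $C_k$ denotes constants depending only on $k$.

**Lemma 5.1.** *If $F$ is a polynomial and $|u|\le k$, there is a polynomial $p_u(x_u)$ such that*

$$s_u(F-p_u)\le C_kK\sum_{l\notin u}s_{u\cup\{l\}}(F).$$

*Proof.* We work with polynomials in $(X_u,\zeta)$. For $i\in u$, let $\partial_i$ differentiate in $x_i$ with $\zeta$ fixed, and put $\partial_v=\prod_{i\in v}\partial_i$. For $\psi=\sum_\beta\psi_\beta(\zeta)h_\beta(G_u)$, define two mutually dual Hilbert norms by

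$$\|\psi\|_\pm^2=\sum_\beta\prod_{i\in u}(1+\beta_i)^{\pm1}\,E\psi_\beta^2.$$

Since $h_n'=\sqrt n\,h_{n-1}$, we have $\|\psi\|_+^2=\sum_{v\subseteq u}\|\partial_v\psi\|^2$.

Let $\phi(x_u,z_{-u})=\partial_uE\,F(x_u,z_{-u}+G_{-u})$. Comparing Hermite coefficients gives

$$\|\phi\|_-^2=s_u(F),\qquad\|\partial\phi/\partial z_l\|_-^2\le s_{u\cup\{l\}}(F)\quad(l\notin u).\tag{10}$$

In the second relation, the left side consists of the terms of $s_{u\cup\{l\}}(F)$ with $\beta_l=1$. Choose a polynomial $p_u$ with $\partial_up_u=E[\phi\mid X_u]$. Then $s_u(F-p_u)=\|\phi-E[\phi\mid X_u]\|_-^2$.

Let $B_u$ consist of the rows of $B$ indexed by $u$, and put $\Gamma=(I+B_u^TB_u)^{-1}$. The vector $\omega=\Gamma^{-1/2}(\zeta-\Gamma B_u^TX_u)$ is standard normal and independent of $X_u$. In the coordinates $(x_u,\omega)$, with $\nabla$ the gradient in $\omega$,

$$\partial_i=\frac{\partial}{\partial x_i}-\theta_i\cdot\nabla.$$

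Here $\theta_i$ is column $i$ of $\Gamma^{1/2}B_u^T$, and $|\theta_i|\le1$ because $B_u\Gamma B_u^T\preceq I$.

Let $N$ multiply Hermite polynomials of total degree $n$ in $\omega$ by $n$. The Gaussian covariance identity, which can be checked degree by degree, reads

$$E\big[(\phi-E[\phi\mid X_u])\psi\big]=\sum_lE\big[\nabla_l\phi\,(1+N)^{-1}\nabla_l\psi\big].\tag{11}$$

We claim that

$$\sum_l\|(1+N)^{-1}\nabla_l\psi\|_+^2\le C_k\|\psi\|_+^2.\tag{12}$$

Put $m_r(n)=r!/((n+1)\cdots(n+r+1))$, so that $m_r(n)-m_r(n+1)=m_{r+1}(n)$. Since $\nabla$ lowers degree by one,

$$\partial_i\,m_r(N)=m_r(N)\,\partial_i+m_{r+1}(N)\,\theta_i\cdot\nabla.$$

By induction, for $v\subseteq u$,

$$\partial_v\,m_0(N)\nabla\psi=\sum_{t\subseteq v}m_{|t|}(N)\Big(\prod_{i\in t}\theta_i\cdot\nabla\Big)\nabla\,\partial_{v\setminus t}\psi.$$

In the term indexed by $t$, the $|t|+1$ derivatives in $\omega$ map degree $n+|t|+1$ to degree $n$, with squared operator norm at most $(n+1)\cdots(n+|t|+1)$. That term therefore has norm at most $|t|!\,\|\partial_{v\setminus t}\psi\|$. Summing over $t$ and $v$ proves (12).

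By (11), (12) and duality, $s_u(F-p_u)\le C_k\sum_l\|\nabla_l\phi\|_-^2$. Finally, $\nabla\phi=\Gamma^{1/2}B\,\nabla_z\phi$. The matrix here has squared norm at most $K$, and $\phi$ does not involve $z_u$. The lemma follows from (10). □

**Theorem 5.1.** *For every $k\ge0$ and every Gaussian copula with continuous marginals and condition number at most $K$, inequality (1) holds with $\gamma=c_kK^{-(k+1)}$, where $c_k>0$ depends only on $k$.*

*Proof.* Let $F$ be a polynomial and put $S_j=\sum_{|u|=j}s_u$. Subtracting $p_u$ changes $s_v$ only for $v\subseteq u$. So subtracting $\sum_{|u|=j}p_u$ makes $S_j\le C_kKS_{j+1}$ and leaves the higher levels unchanged. Doing this for $j=k,\dots,0$ gives

$$\rho_k(F)^2\le C_kK^{k+1}\sum_{j>k}S_j(F).$$

Apply (9) and Lemma 2.1. The result extends to $L^2(P)$ because polynomials are dense and each term of (1) is continuous in $F$. □

## 6 Effects for display

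The rule (3) evaluates the whole fitted model. For plotting, we also want the curves of the best additive fit and the surfaces of the best pairwise fit. These are the top-order terms of $\Pi_kF$ under hierarchical orthogonality. They generally differ from the terms of the full decomposition of $F$ itself.

**Corollary 6.1.** *Let $P$ be a sparse mixing field and $k\ge1$. Then $\Pi_kF=\sum_{|v|\le k}f_v(x_v)$, with each $f_v$ orthogonal to all square integrable functions of proper subsets of $v$. For $|u|=k$, the term $f_u$ is unique, and there is a randomized rule with*

$$E\big(\hat f_u(X_u)-f_u(X_u)\big)^2\le\varepsilon^2\|F\|^2.$$

*It uses at most $C\varepsilon^{-C}$ evaluations, with $C=C(k,\Delta,\delta,\kappa)$, each at a point whose law is at most $\delta^{-k}P$.*

*Proof.* By continuity, $D_v$ vanishes on $\mathcal H_k$ when $|v|>k$. Every $h\in\mathcal H_k$ thus equals the finite sum $\sum_{|v|\le k}D_vA_{-v}h$. The same argument applies to every marginal of $P$, since marginals inherit (M2). Working down from order $k$, subtract from each term its projection onto lower-order functions of its own variables, and pass that projection to the lower terms. This produces the $f_v$.

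For $|u|=k$, put $g=D_u\Pi_kF=D_uf_u$, a function of $x_u$. The difference $f_u-g$ has lower order. Hence $f_u=g-\Pi^u_{k-1}g$, where $\Pi^u_{k-1}$ is the order $k-1$ projection in $L^2(P_u)$. This proves uniqueness.

To estimate $g(X_u)$, draw $X_{-u}$ given $X_u$ and an independent $a\sim\alpha_u$. Take the mixed difference of $\hat F$ between $X_u$ and $a$, with $X_{-u}$ fixed, and average $n$ independent repetitions. If $\hat F$ has accuracy $\varepsilon'$, then (4) bounds the root mean square error by $C(n^{-1/2}+\varepsilon')\|F\|$. It also gives the stated bound on the laws of the evaluation points.

The marginal $P_u$ satisfies (M1) on the complete graph. It satisfies (M3) with a constant depending on $k$ and $\delta$, because $\|G-A_uG\|\le C\sum_{i\in u}\|D_iG\|$ and $\|D_iG\|^2\le C\,E\operatorname{Var}(G\mid X_{u\setminus\{i\}})$. So Theorems 3.1 and 4.1 compute $\Pi^u_{k-1}g$ to accuracy $\varepsilon\|g\|\le C\varepsilon\|F\|$, as a linear combination of values of $g$. Both the number of values and the sum of the absolute coefficients are at most $C\varepsilon^{-C}$. Substitute the estimates of $g$, take $n$ and $1/\varepsilon'$ polynomial in $1/\varepsilon$, and rescale $\varepsilon$. □

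## 7 A sharp threshold for L-shaped distributions

Given a graph on $\{1,\dots,d\}$ and $0<t<1$, let $P$ be uniform on

$$\{x\in[0,1]^d:\ \min(x_i,x_j)\le t\text{ for every edge }ij\}.\tag{13}$$

With $t=1/2$, a single edge gives the opening example of Hooker (2007), and a triangle gives the last measure in his simulation study.

The indicators $\sigma_i=1_{\{X_i>t\}}$ follow the hard-core model with activity $\lambda=(1-t)/t$. That is, an independent set $I$ of occupied vertices has probability proportional to $\lambda^{|I|}$. For $\Delta\ge3$, put

$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$

We use two published facts about this model.

**Mixing.** If $\lambda<\lambda_c(\Delta)$, the hard-core model on every graph with degrees at most $\Delta$ satisfies (M3) with $\kappa=\kappa(\Delta,\lambda)$. This follows from the modified log-Sobolev inequality of Chen, Liu and Vigoda (2021, Theorem 1.9, as applied in their Theorem 1.2).

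**Gadgets.** If $\lambda>\lambda_c(\Delta)$, there are $0<q_-<q_+<1$ with the following property. For each integer $T$ and each $\eta\in(0,1)$, there is a graph of size polynomial in $T$ and $1/\eta$, with degrees at most $\Delta$. It has $T$ positive and $T$ negative *terminals*, each of degree at most $\Delta-1$. Each configuration has a *phase* $z=\pm1$, and each phase has probability at least $(1-\eta)/2$.

Given the phase, the law of the terminals is pointwise within a factor $1\pm\eta$ of a product law. Under that law, terminals whose sign equals the phase are occupied with probability $q_+$, and the others with probability $q_-$.

The gadgets are due to Sly (2010) and Galanis et al. (2014, 2016). This balanced form is from Cai et al. (2016, Definitions 6–7 and Lemmas 8–9, as used for their Corollary 3). Related gadgets give computational lower bounds for testing distributions (Bezáková et al. 2019). Our bound concerns evaluations of a function and needs no complexity assumption.

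We first use the gadgets to hide a code in the inputs. Let $n$ be large and $m=\lceil(\log n)^2\rceil$. For $a_1,\dots,a_n\in\{0,1\}^m$, write $\chi_i(s)=(-1)^{a_i\cdot s}$. By Hoeffding's inequality and a union bound over $s\in\{0,1\}^m$, we can choose the $a_i$ so that

$$\Big|\frac1n\sum_i\chi_i(s)\Big|\le\beta:=n^{-2/5}\qquad\text{for all }s\ne0.\tag{14}$$

**Lemma 7.1.** *Let $\lambda>\lambda_c(\Delta)$. There is a graph with $n^{O(1)}$ vertices and degrees at most $\Delta$, together with functions $z_0\in\{\pm1\}$ and $s\in\{0,1\}^m$ of $\sigma$ and functions $\ell_1,\dots,\ell_n\in\mathcal H_1$, such that for large $n$*

$$\max_{s'}P(s=s')\le2^{2-m},\qquad\max_i\|\ell_i-z_0\chi_i(s)\|=o(1).$$

*Proof.* Introduce bits $s_1,\dots,s_m$ and $r_{il}$, for $i\le n$ and $0\le l\le\log_2m$. Represent each bit as $(1-z_0z_v)/2$, using its own sign $z_v$ and a common reference sign $z_0$. Let $M$ be the total number of signs, and put

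$$U(z)=\sum_i\Big(a_i\cdot s-\sum_l2^lr_{il}\Big)^2.$$

For each value of $(z_0,s)$, exactly one configuration has $U=0$. In it, the sign representing $r_{i0}$ equals $z_0\chi_i(s)$. All other configurations have $U\ge1$.

Each bracket is $z_0/2$ times an integer linear form in the signs. Hence $4U=\text{const}+\sum_{v<v'}J_{vv'}z_vz_{v'}$, with integers $|J_{vv'}|\le n^{O(1)}$.

Take one gadget for each sign, with $\eta=M^{-2}$, and let the sign be its phase. A *link* between two gadgets consists of two edges on previously unused terminals. A straight link joins positive to positive and negative to negative. A crossed link joins positive to negative and negative to positive.

Under the product laws, the probability that neither edge of a link has both ends occupied is proportional to $e^{-\vartheta z_vz_{v'}}$ for a straight link and to $e^{\vartheta z_vz_{v'}}$ for a crossed one, where

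$$e^{2\vartheta}=\frac{(1-q_+q_-)^2}{(1-q_+^2)(1-q_-^2)}>1.$$

Insert $\lceil M/\vartheta\rceil\,|J_{vv'}|$ links between gadgets $v$ and $v'$, straight if $J_{vv'}>0$ and crossed otherwise. Choose $T=n^{O(1)}$ so that $n$ positive terminals in each gadget remain unused.

The hard-core law on this graph is the product of the gadget laws, conditioned on no new edge having both ends occupied. The joint law of phases and terminals is therefore pointwise within a factor $1+o(1)$ of the law computed with $\eta=0$. Under the latter law, the phases have probabilities proportional to $\exp(-4\vartheta\lceil M/\vartheta\rceil U)$, and given the phases the unused terminals keep their product laws.

It follows that $P(U>0)\le2\cdot2^Me^{-4M}\le2^{-m}$ and $P(U=0,\ s=s')\le2^{1-m}$. This proves the first claim.

Let $\bar\sigma_i$ be the average of $n$ unused positive terminals in the gadget for $r_{i0}$. Then $\ell_i=(2\bar\sigma_i-q_+-q_-)/(q_+-q_-)$ is additive, and its mean squared distance from that gadget's phase is $O(1/n)$. That phase equals $z_0\chi_i(s)$ whenever $U=0$, which proves the second claim. □

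**Theorem 7.1.** *Fix $k\ge1$, $\Delta\ge3$ and $t\in(0,1)$. Consider estimating $\rho_k(F)^2$ for measurable $F:[0,1]^d\to[-1,1]$, where $P$ is uniform on (13) for a known graph with degrees at most $\Delta$.*

*(a) If $\lambda<\lambda_c(\Delta)$, then for every graph, mean absolute error $\varepsilon$ is attainable with $C\varepsilon^{-C}$ evaluations at points with law $P$. The rule of Section 1.2 also exists. Here $C=C(k,\Delta,t)$.*

*(b) If $\lambda>\lambda_c(\Delta)$, there is $c>0$ such that, for every large $d$, some graph forces any procedure with mean absolute error at most $1/4$ for all such $F$ to use at least $d^c$ evaluations in the worst case. The procedure may be randomized and adaptive, and may evaluate $F$ anywhere in the cube.*

*Proof.* (a) Condition (M1) is immediate, and (M2) holds with $\delta=t$ and $\alpha_i$ uniform on $[0,t]$. Write $X_i$ as a function of $\sigma_i$ and an independent uniform variable $V_i$. The mixing result and the Efron–Stein inequality give

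$$\operatorname{Var}G\le\kappa\sum_iE\operatorname{Var}(G\mid\sigma_{-i},V)+\sum_iE\operatorname{Var}(G\mid\sigma,V_{-i}).$$

Both sets of conditioning variables determine $X_{-i}$, so (M3) holds with constant $\kappa+1$. Apply Theorems 4.1 and 3.1 and Corollary 3.1.

(b) Use Lemma 7.1 with $n$ a small fixed power of $d$, adding isolated vertices to reach $d$ in all. Extend $z_0$ and $s$ arbitrarily to configurations outside the support. For a random $g:\{0,1\}^m\to\mathbb R$, let

$$F(x)=z_0(x)\operatorname{sign}g(s(x)).$$

We compare two laws for $g$.

Under the first, $g=n^{-1/2}\sum_i\zeta_i\chi_i$ with independent standard normal $\zeta_i$. Each $g(s)$ is standard normal, so $E(\operatorname{sign}g(s)-\sqrt{2/\pi}\,g(s))^2=1-2/\pi$. By Lemma 7.1, $E\|z_0g(s)-n^{-1/2}\sum_i\zeta_i\ell_i\|^2=o(1)$. Thus

$$E\rho_k(F)^2\le1-2/\pi+o(1).$$

Under the second, the values of $g$ are independent standard normals. The function $F$ depends only on $\sigma$, and conditional expectation given $\sigma$ maps $\mathcal H_k$ onto the polynomials of degree at most $k$ in $\sigma$. So $\Pi_kF$ lies in that space, whose dimension is at most $(d+1)^k$. For a unit vector $\psi$ in it, the Cauchy–Schwarz inequality gives

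$$E\langle F,\psi\rangle^2=\sum_{s'}\langle z_01_{\{s=s'\}},\psi\rangle^2\le2^{2-m}.$$

Hence $E\rho_k(F)^2\ge1-(d+1)^k2^{2-m}=1-o(1)$.

Truncate the procedure's output to $[0,1]$. If its mean absolute error is at most $1/4$, its expected outputs under the two laws differ by at least $2/\pi-1/2-o(1)$, which exceeds $0.1$ for large $d$. We show that $q=\lfloor n^{1/5}\rfloor$ evaluations cannot achieve this.

Each evaluation can be answered from one value of $g$. We may therefore fix the procedure's internal randomness and suppose that it observes $g$ at $q$ distinct, adaptively chosen points. Under the first law, (14) bounds the correlations between distinct values by $\beta$. For large $n$, the covariance matrix of up to $q$ values then has eigenvalues at least $1-q\beta\ge1/2$. Given the vector $y$ of earlier observations, the next is $N(\mu,v)$ with

$$0\le1-v\le2q\beta^2,\qquad\mu^2\le4q\beta^2|y|^2.$$

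For $1/2\le v\le1$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(N(0,1)\,\|\,N(\mu,v))\le1-v+\mu^2$. Under the second law, $E|y|^2\le q$. By the chain rule, the divergence between the two laws of the observations is at most $6q^3\beta^2=o(1)$. Pinsker's inequality shows that the expected outputs differ by $o(1)$, a contradiction. □

For Hooker's L shape, $\lambda=1$. Since $\lambda_c(5)=256/243>1>3125/4096=\lambda_c(6)$, the worst-case cost is dimension-free exactly when $\Delta\le5$.

## 8 Conclusion

For sparse mixing fields and well-conditioned Gaussian copulas, the mean squared interaction on one small random grid measures the distance of a function from all order-$k$ models, up to a factor independent of the dimension. Repeating an ordinary ANOVA fit on such grids computes the best order-$k$ approximation without smoothness assumptions and without leaving the input distribution. For L-shaped supports, this works at every activity below $\lambda_c$. Above $\lambda_c$, no method estimates the lack of fit at dimension-free cost, even if it extrapolates.

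Like Hooker, we have taken $P$ to be known. We have counted evaluations of $F$ only, and the work of generating a grid does grow with $d$. The constants in our proofs, including the exponent of $1/\varepsilon$, are large and have not been optimized. The critical case $\lambda=\lambda_c$ remains open.
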